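\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{fact}{Fact}

\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\info}[2]{\mathcal{J}(#1;\,#2)}

\title{Uniform Generalization Implies Concentration:\\ A Short Proof and the Correct Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learning algorithm generalizes uniformly at rate $\eps$ if its expected generalization gap is at most $\eps$ for every distribution and every loss with values in $[0,1]$. The main theorem of Alabdulmohsin (2016) says that uniform generalization implies generalization in probability, and bounds the probability of a gap of size $t$ on $m$ examples by $O((\eps+m^{-1/2})/t)$. We show that both inequalities in that theorem are false, so it has no proof as stated. Its conclusion is nevertheless true, and we prove it in a few lines by adding one random atom to the data distribution. A second direct argument proves the stated distribution-free bound with a single change: $\eps$ becomes $10\eps/t$. Finally, we show that this change is necessary, up to the constant. Neither upper bound needs a chain rule, a composition theorem, or any information inequality.
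\end{abstract}

\section{INTRODUCTION}
A hypothesis is fitted to a sample but judged on new data, so one would like its empirical risk to be close to its true risk. It is usually easier to show that the two risks agree on average than to show that they agree on a typical run. This paper concerns a condition under which the first kind of guarantee yields the second.

Let an algorithm $\LL$ map a sample $S_m=(Z_1,\dots,Z_m)$, drawn i.i.d.\ from $p$, to a hypothesis $H$. For a loss $L(z;h)\in[0,1]$, the \emph{generalization gap} is
\[
G=R_{emp}(H;S_m)-R_{true}(H)=\frac1m\sum_{i=1}^m L(Z_i;H)-\EE_{Z\sim p}\,L(Z;H).
\]
Let $\info{Z_{trn}}{H}$ measure, in total variation, the dependence between $H$ and one randomly chosen training example, and let $\eps=1-\mathbb S(\LL)$ be its supremum over all data distributions. The main result of \citet[Theorem 4]{A16} asserts that
\begin{align}
\PP\{|G|\ge t\}&\le\frac5{2t}\Big[\info{Z_{trn}}{H}+\sqrt{\frac{\log 9}{25m}}\Big],\label{claim1}\\
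\text{hence}\qquad\PP\{|G|\ge t\}&\le\frac5{2t}\Big[\eps+\sqrt{\frac{\log 9}{25m}}\Big],\label{claim2}
\end{align}
and hence that \emph{uniform generalization implies concentration}: if $\eps\to0$ as $m\to\infty$, then $G\to0$ in probability.

This statement cannot be proved in full, because both (\ref{claim1}) and (\ref{claim2}) are false. The failure of (\ref{claim1}) already follows from an example of \citet{HVG22}. We refute (\ref{claim2}) as well, with any constants in place of those displayed. We then prove what is true:
\begin{enumerate}
\item Uniform generalization does imply concentration (Theorem \ref{thm:short}). The proof applies the definition of $\eps$ once and distinguishes three cases.
\item Inequality (\ref{claim2}) holds with $10\eps/t$ in place of $\eps$, with no added assumption and no other change (Theorem \ref{thm:sharp}). The resulting term of order $\eps/t^2$ is optimal (Theorem \ref{thm:tight}).
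\end{enumerate}

After fixing notation and discussing earlier work, we recall the definition of uniform generalization. We then state the results, their implications, and their tightness. The appendices contain complete proofs, none of which invokes a result from the papers cited.

\section{Terminology and Notation}
The observation space $\ZZ$ and the hypothesis space $\HH$ are measurable spaces. For each $m$, a learning algorithm is a Markov kernel from $\ZZ^m$ to $\HH$; it need not be symmetric in the sample. A parametric loss is a measurable map $L:\ZZ\times\HH\to[0,1]$. Losses that also depend on an independent random seed are covered by conditioning on the seed. We write $Z_{trn}$ for the entry of $S_m$ at an independent, uniformly random position, $\delta_w$ for the point mass at $w$, and $\II_E$ for the indicator of $E$. Logarithms are natural and $\ii=\sqrt{-1}$.

Given $p$ and $L$, put
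\[
g(z,h)=L(z;h)-\EE_{Z\sim p}\,L(Z;h),\qquad\text{so that}\qquad G=\frac1m\sum_{i=1}^m g(Z_i,H).
\]
For each $h$, the function $g(\cdot,h)$ takes values in a subinterval of $[-1,1]$ of length one. Under $p$ it has mean zero and variance at most $1/4$.

We will also run $\LL$ on samples from other distributions. In those experiments $g$ and $G$ stay centered at $p$. The symbol $V$ always denotes $\EE\,G^2$ in the original experiment, where $S_m\sim p^m$.

\section{Related Work}
Uniform generalization was introduced by \citet{A15}. The argument for concentration in \citet{A16} has three stages: a chain rule for variational information, a robustness theorem on appending a few bits to the hypothesis, and an application of that theorem to the thresholded sign of the gap. Section \ref{sec:single} locates an error in the second stage. The concentration claim also appears in \citet{A17} and is taken up again in \citet{A20}; theorem numbers and constants here refer to the arXiv text. We know of no earlier correct proof of the implication and no earlier counterexample to (\ref{claim2}).

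The closest work is that of \citet{HVG22}. For one fixed distribution, they construct a hypothesis that is independent of each training example and yet has a gap of size at least $1/4$ with probability at least $1/2$. Their idea is to make all training losses equal while hiding the common value. Proposition \ref{prop:parity} is a shorter example of this phenomenon, and Theorem \ref{thm:tight} builds on the same idea. They also bound $V$ by the information in \emph{pairs} of examples, and by single-example information conditioned on a whole supersample. Our upper bounds assume only unconditional single-example information, but for all distributions. Under the stronger assumption of worst-case total variation stability, \citet{K22} bound $\EE|G|$ linearly in the stability parameter for large samples.

Several ingredients are familiar. Second-moment bounds are a classical tool in stability analysis \citep{BE02}. Drawing the data distribution at random and correlating the output with that randomness is the pattern of fingerprinting arguments. Uniform distributions on random pools of points, in particular, are used in lower bounds for adaptive data analysis \citep{HU14,N18}. Running a bad algorithm only with small probability, to trace out a tail bound, is a device of \citet{B16} and \citet[Theorem 5]{A16}.

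\section{Uniform Generalization}
\begin{definition}[\citealp{A15,A16}]
The variational information $\info{X}{Y}$ is the total variation distance between the joint law of $(X,Y)$ and the product of its marginals. Equivalently,
\[
\info{X}{Y}=\sup_{0\le f\le1}\big[\EE f(X,Y)-\EE f(X',Y)\big],
\]
where $X'$ is a copy of $X$ independent of $Y$. At sample size $m$, set
\[
\eps=1-\mathbb S(\LL)=\sup_q\ \info{Z_{trn}}{H},
\]
where $S_m\sim q^m$ and $q$ ranges over all distributions on $\ZZ$. The algorithm generalizes uniformly if $\eps\to0$ as $m\to\infty$.
\end{definition}

Taking $f(z,h)=\frac12+u(h)\big(L(z;h)-\frac12\big)$ gives the only property of $\eps$ that our upper bounds use.

\begin{fact}\label{fact}
For every distribution $q$ and every measurable $u:\HH\to[-1,1]$, if $\LL$ is run on $S_m\sim q^m$, then
\[
\EE\Big[u(H)\,\big(G-\EE_{Z\sim q}\,g(Z,H)\big)\Big]\le\eps .
\]
\end{fact}

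Since this holds for every pair $(q,u)$, it holds on average when the pair is drawn at random before the sample.

\section{Generalization in Expectation vs.\ Generalization in Probability}

\subsection{A Single Distribution Is Not Enough}\label{sec:single}
We first explain why a proof has to consider distributions other than $p$.

\begin{prop}[cf.\ \citealp{HVG22}]\label{prop:parity}
For every $m$, there are a distribution on a finite domain, a deterministic algorithm, and a binary loss such that $\info{Z_{trn}}{H}=0$ and $|G|=\frac12$ always. Moreover, one bit $K$ computed from the sample gives $\info{Z_{trn}}{(H,K)}=\frac12$.
\end{prop}

At $t=\frac12$, inequality (\ref{claim1}) would give $1\le\sqrt{(2\log3)/m}$, which fails for $m\ge3$. The last part of the proposition contradicts the robustness theorem of \citet[Theorem 3]{A16}, which would give $\frac12\le\sqrt{(\log2)/(2m)}$. The proof of that theorem derives an estimate for $H$ independent of $S_m$, and later applies it to an $H$ that depends on $S_m$. The estimate needs the examples to be independent given $H$, and this is not implied by their having the correct marginals.

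\subsection{Uniform Generalization Implies Concentration}
The difficulty in Proposition \ref{prop:parity} is that $H$ does not reveal the sign of the gap. An observer who knew one training example $W$ could estimate the gap by $g(W,H)$. We can arrange for such an example to be known, by drawing $W$ in advance and giving it a mass of order $1/m$ in the data distribution. Whenever $W$ is sampled exactly once, the algorithm sees an ordinary sample from $p$. Applying Fact \ref{fact} with $u=g(W,\cdot)$ then gives the following.

\begin{theorem}\label{thm:short}
For every algorithm, sample size, distribution, and parametric loss,
\[
\EE\,G^2\le\sqrt{6\eps}+\frac1m .
\]
Consequently, if $\LL$ generalizes uniformly, then $\PP\{|G|\ge t\}\to0$ for every $t>0$, uniformly over distributions and losses.
\end{theorem}

The square root is the price of keeping the atom so light that it is rarely sampled twice. To avoid it, we draw the whole sample from a known pool of order $m^2$ points. Repetitions then affect only $O(1)$ entries on average. The training examples contribute about $mG$ to the sum of $g(\cdot,H)$ over the pool, and the unused points contribute noise of order $m$. A bounded function of this sum therefore correlates with $G$.

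\begin{theorem}\label{thm:sharp}
For every algorithm, sample size, distribution, and parametric loss,
\begin{equation}\label{moment}
\EE\,G^2\le\min\Big\{3\eps+\frac2m,\ \ 25\eps+\frac{\log3}{2m}\Big\}.
\end{equation}
Consequently, for every $t>0$,
\begin{equation}\label{tail}
\PP\{|G|\ge t\}\le\frac5{2t}\Big[\frac{10\,\eps}{t}+\sqrt{\frac{\log9}{25m}}\Big].
\end{equation}
\end{theorem}

The proofs of the two theorems are independent of each other.

\subsection{Implications}
Any distribution-free bound on uniform generalization still yields a bound in probability, now through (\ref{tail}). Conversely, if $\PP\{|G|>t\}\le\gamma$ for all distributions and all binary losses, then $\eps\le t+\gamma$, because indicator functions suffice in the definition of total variation. Thus the qualitative equivalence between uniform generalization and the robust generalization of \citet{C16}, stated in \citet[Corollary 2]{A16}, remains valid. Numerical bounds that were deduced from (\ref{claim1}) or (\ref{claim2}) need either to be adjusted or to be proved separately.

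\subsection{Tightness Result}
It remains to show that the extra factor of order $1/t$ in (\ref{tail}) is needed. The algorithm below outputs a random function that is slightly biased on the sample, in a random direction. An observer loses one factor of $t$ because the bias is small, and another because its direction is hard to detect, whatever the data distribution.

\begin{theorem}\label{thm:tight}
Let $0<t\le\frac18$, $m\ge1/t^2$, and $0<\gamma\le1$. On any finite or countable domain with at least $m^3$ points, there are an algorithm, a distribution, and a binary loss such that
\[
\eps\le21\,\gamma\,t^2\qquad\text{and}\qquad\PP\{|G|\ge t\}\ge\frac{2\gamma}3 .
\]
\end{theorem}

For $\gamma=1$, $t=1/200$, and $m=10^6$, the left side of (\ref{claim2}) is at least $2/3$ and the right side is below $0.42$. Larger constants do not help. Taking $\ZZ=\mathbb N$, $\gamma=1$, and $t=m^{-1/4}$ for all large $m$ gives an algorithm that generalizes uniformly, with $\eps\le21/\sqrt m$. For this algorithm $(\eps+m^{-1/2})/t\to0$, while $\sup_p\PP\{|G|\ge t\}\ge2/3$.

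More generally, given $\eta>0$, the choice $\gamma=\min\{1,\eta/(21t^2)\}$ gives $\eps\le\eta$ and $\PP\{|G|\ge t\}\ge\min\{2/3,\ \eta/(32t^2)\}$. So the terms involving $\eps$ in (\ref{moment}) and (\ref{tail}) are optimal up to constant factors.

\section{Conclusions}
Uniform generalization implies concentration because it constrains the algorithm on all distributions, including those under which a training example can be known in advance. One planted point is enough to prove the implication. A planted pool gives the optimal dependence on $\eps$, which is of order $\eps/t^2$. The previously claimed order $\eps/t$ is not attainable.

\appendix

\section{Proof of Proposition \ref{prop:parity}}
Let $p$ be uniform on $\ZZ=\mathbb F_2^m$. Let $H$ be the lexicographically first nonzero vector orthogonal to the $m-1$ differences $Z_i-Z_1$, $i\ge2$. Let $L(z;h)=\langle h,z\rangle\in\{0,1\}$, the inner product modulo $2$. The true risk is $\frac12$ since $H\ne0$, and all training losses equal $K=\langle H,Z_1\rangle$. Hence $|G|=\frac12$.

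Translating all examples by a fixed vector changes neither $H$ nor the law of the sample. So $Z_{trn}$ is uniform given $H$, and $\info{Z_{trn}}{H}=0$. Given also $K=\langle H,Z_{trn}\rangle$, it is uniform on half of $\ZZ$, so $\info{Z_{trn}}{(H,K)}=\frac12$. \qed

\section{Proof of Theorem \ref{thm:short}}
Fix $0<c\le1$ and draw $W\sim p$. Take an independent sample from $p^m$, overwrite each entry by $W$ independently with probability $c/m$, and run $\LL$ on the result. Given $W$, this sample is i.i.d.\ from $q=(1-\frac cm)p+\frac cm\delta_W$, and $\EE_{Z\sim q}\,g(Z,h)=\frac cm\,g(W,h)$. Fact \ref{fact} with $u=g(W,\cdot)$ gives
\[
\EE\big[g(W,H)\,G\big]\le\eps+\frac cm .
\]
Condition the left side on the number $\nu$ of overwritten entries.
\begin{itemize}
\item If $\nu=0$, then $W$ is independent of $(S_m,H)$. The conditional expectation is $0$.
\item If $\nu=1$, then $S_m\sim p^m$ and $W$ is its entry at a uniform position independent of $(S_m,H)$. Averaging over the position turns $g(W,H)$ into $G$. The conditional expectation is $V$.
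\item If $\nu\ge2$, the conditional expectation is at least $-1$.
\end{itemize}
We have $\PP\{\nu=1\}=c(1-\frac cm)^{m-1}\ge c-c^2$, $\PP\{\nu\ge2\}\le c^2/2$, and $V\le1$. Therefore $cV-\frac32c^2\le\eps+\frac cm$, that is,
\[
V\le\frac\eps c+\frac{3c}2+\frac1m .
\]
Take $c=\sqrt{2\eps/3}$, or let $c\to0$ if $\eps=0$. The last assertion follows from $\PP\{|G|\ge t\}\le V/t^2$. \qed

\section{Proof of Theorem \ref{thm:sharp}}
Fix an integer $k\ge2$, which serves only to tune the constants, and let $N=k^2m^2$. Draw $W_1,\dots,W_N$ i.i.d.\ from $p$. Independently, draw $I=(I_1,\dots,I_m)$ uniformly from $\{1,\dots,N\}^m$, and run $\LL$ on $Z_i=W_{I_i}$. Given the pool, the sample is i.i.d.\ from $q=\frac1N\sum_j\delta_{W_j}$.

Let $r=m-|\{I_1,\dots,I_m\}|$. Then $\EE\,r\le\binom m2/N\le1/(2k^2)$. Given $r=0$, the sample has law $p^m$. So in this experiment
\begin{equation}\label{norepeat}
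\EE\,G^2\ge\Big(1-\frac1{2k^2}\Big)V .
\end{equation}

\paragraph{The test function.} Define
\[
T(h)=\frac2{km}\sum_{j=1}^N g(W_j,h),\qquad
\psi(h)=\EE\exp\Big(\frac{2\ii}{km}\sum_{j=1}^{N-m}g(W_j,h)\Big),\qquad
u(h)=\frac12\operatorname{Im}\frac{e^{\ii T(h)}}{\psi(h)} .
\]
For fixed $h$, the variable $\frac2{km}\sum_{j\le N-m}g(W_j,h)$ has mean zero and variance at most $1$. Since $\cos x\ge1-x^2/2$, we get $|\psi|\ge\frac12$, and so $|u|\le1$. Both $q$ and $u$ are determined by the pool, and $\EE_{Z\sim q}\,g(Z,h)=T(h)/(2km)$. Fact \ref{fact} gives
\begin{equation}\label{tested}
\EE[u(H)\,G]\le\eps+\frac{\EE|T(H)|}{2km}.
\end{equation}

\paragraph{Averaging out the unused points.} Let $D$ consist of the sampled indices and the $r$ smallest other indices, so that $|D|=m$. Write $T(H)=A+B$, where $A$ contains the terms with $j\in D$. Condition on $I$, $(W_j)_{j\in D}$, and $H$. This fixes $A$ and $G$, and leaves the other $N-m$ pool points i.i.d.\ from $p$. Hence $e^{\ii B}$ has conditional mean $\psi(H)$, so $u(H)$ has conditional mean $\frac12\sin A$. Also $\EE|B|\le1$ and $|A|\le2/k$. Thus (\ref{tested}), multiplied by $k$, yields
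\begin{equation}\label{sine}
\frac k2\,\EE[G\sin A]\le k\eps+\frac{1+2/k}{2m}.
\end{equation}

\paragraph{Conclusion.} Both $kA/2$ and $G$ are averages of $m$ values of $g(\cdot,H)$, and they have $m-r$ terms in common. Hence $|kA/2-G|\le r/m$. Using $|G|\le1$, the Lipschitz property of the sine, and $x\sin x\ge x^2-x^4/6$, we obtain
\[
\frac k2\,G\sin A\ \ge\ \frac k2\,G\sin\frac{2G}k-\frac rm\ \ge\ \Big(1-\frac2{3k^2}\Big)G^2-\frac rm .
\]
Take expectations and apply (\ref{norepeat}), (\ref{sine}), and $\EE\,r\le1/(2k^2)$:
\[
\Big(1-\frac7{6k^2}\Big)V\le k\eps+\frac{(1+1/k)^2}{2m}.
\]
For $k=2$ this is $V\le\frac{48}{17}\eps+\frac{27}{17m}$. For $k=24$ it gives $V\le24.1\,\eps+0.544/m$. Since $\frac12\log3>0.549$, this proves (\ref{moment}).

Finally, put $x=\frac1t\sqrt{\frac{\log3}{2m}}=\frac5{2t}\sqrt{\frac{\log9}{25m}}$. If $x\ge1$, then (\ref{tail}) is trivial. Otherwise, Markov's inequality in the original experiment gives $\PP\{|G|\ge t\}\le25\eps/t^2+x^2\le25\eps/t^2+x$, which is (\ref{tail}). \qed

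\section{Proof of Theorem \ref{thm:tight}}
Let $\HH=\{-1,1\}^{\ZZ}$, let $\mu$ be the uniform product measure on $\HH$, and set $\tau=4t\le\frac12$. Note that $m\ge64$.

If the sample contains a repeated value, the algorithm outputs $H\sim\mu$. Otherwise it draws a uniform sign $\sigma$ and outputs independent signs $H(z)$, with mean $\sigma\tau$ for $z$ in the sample and mean $0$ elsewhere. In the second case the density of $H$ with respect to $\mu$ is
\begin{equation}\label{density}
\frac12\sum_{\sigma=\pm1}\ \prod_{i=1}^m\big(1+\sigma\tau h(Z_i)\big).
\end{equation}
We prove the theorem for this algorithm with $\gamma=1$. For general $\gamma$, run it with probability $\gamma$ and otherwise output $H\sim\mu$. This multiplies every expected gap, and hence $\eps$, by $\gamma$, and it retains at least a fraction $\gamma$ of the tail probability.

\paragraph{The gap is large.} Let $p$ be uniform on $m^3$ points and let $L(z;h)=(1+h(z))/2$. The sample has no repetition with probability at least $1-\frac1{2m}\ge\frac{127}{128}$. Given such a sample and $\sigma$, we have $G=\frac12\sum_z a_zH(z)$, where $a_z=m^{-1}-m^{-3}$ on the sample and $a_z=-m^{-3}$ on the rest of the support of $p$. The conditional mean of $G$ has absolute value $2t(1-m^{-2})\ge1.9\,t$. Its conditional variance is at most $\frac14\sum_za_z^2\le\frac1{4m}\le\frac{t^2}4$. By Chebyshev's inequality,
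\[
\PP\{|G|\ge t\}\ge\frac{127}{128}\Big(1-\frac1{4(0.9)^2}\Big)>\frac23 .
\]

\paragraph{The algorithm is stable.} Fix any distribution $q$ and any measurable $f:\ZZ\times\HH\to[0,1]$. Let $S_m\sim q^m$ and $f_0(z,h)=f(z,h)-\EE_{Z\sim q}f(Z,h)$. The algorithm is symmetric in its sample, so it suffices to show that
\begin{equation}\label{goal}
\EE f_0(Z_1,H)\le\tau^2+\frac5m,
\end{equation}
because the right side is at most $21t^2$.

Let $E$ be the event that $Z_2,\dots,Z_m$ are distinct. Let $F\subseteq E$ be the event that, in addition, $Z_1$ equals one of them. On $F$ exactly one pair of positions holds equal values, and this pair contains position $1$. By exchangeability, $\PP(F)\le2/m$.

In computing $\EE f_0(Z_1,H)$, use the expression (\ref{density}) in place of the true density on all of $E$. This makes a change only on $F$, where it replaces the density $1$ by a nonnegative function with integral $1+\tau^2$. The error is therefore at most $(2+\tau^2)\cdot2/m\le5/m$.

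Now expand the factor $1+\sigma\tau h(Z_1)$ in (\ref{density}). The terms that do not involve $Z_1$, including the density $1$ outside $E$, contribute zero because $f_0(\cdot,h)$ is centered. What remains is
\begin{equation}\label{remain}
\tau\int\EE\big[f_0(Z_1,h)\,h(Z_1)\big]\,w(h)\,d\mu(h),
\qquad
w(h)=\EE\Big[\frac{\II_E}2\sum_{\sigma=\pm1}\sigma\prod_{i=2}^m\big(1+\sigma\tau h(Z_i)\big)\Big].
\end{equation}
Since $\EE|f_0(Z_1,h)|\le\frac12$, the quantity in (\ref{remain}) is at most $\frac\tau2\|w\|_{L^2(\mu)}$. So (\ref{goal}) follows once we show that $\|w\|_{L^2(\mu)}\le2\tau$.

Let $(Z_2',\dots,Z_m')$ be an independent copy of $(Z_2,\dots,Z_m)$, and let $E'$ be the event that its entries are distinct. Let $\ell$ be the number of values that occur exactly twice in the two lists combined. On $E\cap E'$ these are the values common to both lists. The coordinates of $h$ are independent under $\mu$, so
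\[
\|w\|_{L^2(\mu)}^2=\EE\Big[\II_{E\cap E'}\,\frac{(1+\tau^2)^\ell-(1-\tau^2)^\ell}2\Big]
\le\tau^2\,\EE\Big[\II_{E\cap E'}\ \ell\,(5/4)^{\ell-1}\Big],
\]
where the inequality is the mean value theorem with $\tau^2\le\frac14$.

Condition on the multiset of all $2(m-1)$ values. This fixes $\ell$, and the values are arranged uniformly at random. The event $E\cap E'$ requires each of the $\ell$ pairs to be split between the two lists. Place these pairs one at a time. If all earlier pairs were split and $j$ places remain in each list, the next pair is split with probability $j/(2j-1)$. This is at most $2/3$ unless $j=1$, which can happen only for the last pair. So for $\ell\ge1$ the conditional probability of $E\cap E'$ is at most $(2/3)^{\ell-1}$, and
\[
\|w\|_{L^2(\mu)}^2\le\tau^2\max_{\ell\in\mathbb N}\ \ell\,(5/6)^{\ell-1}=5\,(5/6)^4\,\tau^2<4\tau^2 .
\]
This proves (\ref{goal}) and the theorem. \qed

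\end{document}
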